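# The Hardness of Learning Depth-Three Circuits over GF(2) with Queries and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learnability of depth-three arithmetic circuits over GF(2), that is, sums of $t$ products of $d$ affine forms in $n$ variables. The known algorithms with membership and equivalence queries take time polynomial in $n$, $t$ and $2^d$. Assuming that learning parities with constant-rate noise is hard, we prove that the exponential dependence on $d$ is necessary, whatever hypotheses are used: circuits with $n$ product gates can be learned in polynomial time if and only if $d=O(\log n)$. The lower bound holds even for one known read-once polynomial under an unknown invertible affine change of variables. The proof shows that these circuits can verify an arbitrary computation with error below any prescribed inverse power of their size. We also show that, if one-way functions exist, membership queries confined to a known subspace do not help to learn sparse polynomials.

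## 1 Introduction

This paper is about learning functions of the form

$$f(x)=\sum_{i=1}^{t}\prod_{j=1}^{d}\ell_{ij}(x), \tag{1}$$

where $x\in\mathrm{GF}(2)^n$ and each $\ell_{ij}$ is an affine form. These are the depth-three arithmetic circuits over GF(2) or, in boolean terms, the XORs of ANDs of parities. We call $d$ the *fan-in* of the circuit.

We work in Angluin's model [2]. The learner may ask for the value of $f$ at any point (a *membership query*), and may propose a hypothesis and receive a counterexample (an *equivalence query*). Our lower bounds also hold for the easier task of approximating $f$ under an unknown distribution from random examples and membership queries [25].

When every $\ell_{ij}$ is a variable, $f$ is a sparse polynomial, and Schapire and Sellie [24] showed how to learn it in polynomial time. They asked whether more general terms could be handled, starting with products of literals. Algorithms for multiplicity automata later learned those too [6]. The same algorithms learn (1) in time polynomial in $n$, $t$ and $2^d$, which leaves the case of superlogarithmic fan-in.

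Our main result settles this case under the standard assumption that learning parities with noise (LPN) is hard. For every constant $c\ge1$, no algorithm running in time $n^c$ can learn circuits with $\sqrt n$ product gates of fan-in $\lceil (c+1)\log n\rceil$, even with error $0.49$. Thus, for logarithmic $d$, time $\mathrm{poly}(n,2^d)$ is enough and time $2^d/2n$ is not. In particular, polynomial-time learning is possible exactly when $d=O(\log n)$. To our knowledge, no superpolynomial lower bound was known for learning this class with membership queries and unrestricted hypotheses.

The hard targets are very simple. Each is the read-once polynomial

$$\mathit{SP}_{t,d}=x_1\cdots x_d+x_{d+1}\cdots x_{2d}+\cdots+x_{(t-1)d+1}\cdots x_{td}$$

composed with an invertible affine map. So the learnability of sparse polynomials depends on knowing the coordinates in which they are sparse.

The main step is a randomized test for the correctness of an encoded computation. The test has the form (1), and its error can be made smaller than any prescribed inverse power of $t$. It achieves this through cancellation among its terms; an OR of subspaces cannot do it.

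The test also gives limits on other well-known algorithms. Assuming only one-way functions, we show that membership queries do not help to learn sparse polynomials if they must stay in a known subspace. Likewise, learning (1) with queries, with just three variables in each form, is as hard as learning sparse polynomials from random examples alone. Under LPN, the theorem of Kushilevitz and Mansour [21] on functions of small spectral norm does not extend to arbitrary distributions.

**Previous work.** Automata were applied to small-depth modular circuits by Bergadano et al. [7], to polynomials and XORs of terms by Beimel et al. [6], and to arithmetic circuits by Klivans and Shpilka [20]. Under the uniform distribution, our class can be learned with queries in quasi-polynomial time by the algorithm of Carmosino et al. [10]. Over large fields, Kayal [17] recovers an unknown change of variables for several families of polynomials. Baraskar et al. [5] show that testing equivalence to a sparse polynomial is NP-hard, but this does not constrain a learner that may choose its own representation.

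Much more is known about hardness without queries. Klivans and Sherstov [19] proved it for depth-three arithmetic circuits over the integers. For sparse GF(2)-polynomials, Daniely and Vardi [12] derive it from local pseudorandom generators, and Vardi [27] from subexponential hardness of learning with errors. Boyle et al. [9] propose weak pseudorandom functions in this class. These last three results cannot extend to queries, since queries make sparse polynomials easy.

Angluin and Kharitonov [3] introduced the general way to disarm queries: attach a digital signature to each example, and let the target reject every input that is not properly signed. They use a CNF formula, computable from the public key, to check the signature. No such circuit of the form (1) can be constructed. The sum of (1) over any subspace can be computed by Gaussian elimination, so the isolation method of Valiant and Vazirani [26] finds satisfying assignments efficiently, and would forge signatures. Our verifier is therefore random, secret and occasionally wrong. The difficulty is to make its mistakes too rare for a learner whose running time far exceeds the verifier's size.

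We borrow several other ideas. Encoding a witness by its monomials and testing for rank one come from probabilistically checkable proofs [4]. Sums of a few encodings arise there as well, notably in the work of Khot and Saket [18]. Our Theorem 1 is an analogue of the flat extension theorem of Curto and Fialkow [11], and rests on the relation between rank and sparsity that Schapire and Sellie [24] derive following Wilf [28]. Classifying sets of strings by their first differences goes back to the stepping-up argument in Ramsey theory [13]. Lemma 7 uses the acceptance test of Hopper and Blum [15], and Lemma 9 uses Razborov's approximation of a product [22]. The new ingredient is the exact cancellation of short sums of encodings (Theorem 3), together with its use to bring the error of the rank test below any inverse power of its size.

Section 2 gives definitions, and Section 3 describes the test. Section 4 proves its properties. Section 5 derives the lower bound, and Section 6 gives further applications.

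## 2 Subspaces and Moments

Throughout, $F=\mathrm{GF}(2)$ and logarithms are to base two. A *subspace* is the solution set, possibly empty, of a system of affine equations over $F$. A *signed sum* is an integer-valued function

$$\sum_i c_i\mathbf 1_{V_i},$$

where the $V_i$ are subspaces and the $c_i$ are integers. Its *weight* is $\sum_i|c_i|$. Subspaces are closed under intersection, so a product of signed sums is a signed sum, with weight at most the product of the weights. The indicator of a subspace is a product of affine forms. Hence a signed sum of weight $t$, reduced modulo two, is a depth-three circuit with at most $t$ product gates.

A *learner* receives examples labeled by a target $f$ and drawn independently from a distribution $D$. Unless we say otherwise, it may also make membership queries. It outputs a circuit $h$. Its *error* on $(f,D)$ is the probability that $h(x)\ne f(x)$, taken over the whole run and a fresh $x$ drawn from $D$. A learner that runs in time $T$ is stopped after $T$ steps whatever its target, and outputs the zero circuit by default. It therefore sees at most $T$ values of $f$.

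A polynomial-time algorithm that uses membership and equivalence queries, with efficiently computable hypotheses, yields a polynomial-time learner with any desired constant error [2]. It is therefore enough to prove lower bounds for learners.

Our assumptions are made against polynomial-size circuits. An *LPN sample* with secret $\mathbf s\in F^\lambda$ and noise rate $\eta$ is a pair $(u,\mathbf s\cdot u+e)$, where $u\in F^\lambda$ is uniform and, independently, $e=1$ with probability $\eta$. The *LPN assumption* states that, for every constant $0<\eta<1/2$, polynomially many samples with a common uniform secret can be distinguished from uniform strings with only negligible advantage. It is equivalent to the hardness of finding the secret, and it implies that one-way functions exist [8, 16].

One-way functions yield a signature scheme that is existentially unforgeable under chosen-message attack [23]. Signing may be taken to be stateless and deterministic, with signatures that always verify [14, Section 6.4]. We fix such a scheme. There is a constant $b$ such that, for security parameter $\lambda$ and any fixed message length up to $\lambda^2$, verification is done by a circuit of fan-in two with $\lambda^b$ wires.

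We next describe how computations are encoded. Fix integers $N\ge1$ and $K\ge5$. Let $\mathcal P_j$ be the space of functions $F^N\to F$ of degree at most $j$ in the variables $X_1,\dots,X_N$. A *moment vector* is a linear functional $L:\mathcal P_{6K}\to F$. We identify $L$ with its values on the multilinear monomials, so the moment vectors form a space $F^m$ with

$$m\le (N+1)^{6K}.$$

For each fixed $p$, the value $L(p)$ is a linear form in the coordinates of $L$.

For $W\subseteq F^N$, define the moment vector

$$L_W(p)=\sum_{w\in W}p(w).$$

We write $L_w$ for $L_{\{w\}}$ and call it the *encoding* of $w$. The *rank* of a moment vector $L$ is the rank of the bilinear form $(p,q)\mapsto L(pq)$ on $\mathcal P_{3K}$. An encoding has rank one, so $L_W$ has rank at most $|W|$.

Finally, for $S\subseteq\{1,\dots,N\}$ and $y\in F^S$, let $R_y$ be the indicator of $\{w:w|_S=y\}$. It is a polynomial of degree $|S|$.

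## 3 The Test

We want a random signed sum $\Phi$ that equals 1 on every encoding and almost certainly equals 0 on any other fixed moment vector. A learner may spend time $t^c$ on a target of weight $t$, so the error must be well below $t^{-c}$.

To see why cancellation is needed, suppose that a union of $t$ subspaces contains every encoding. Three independent encodings, drawn from any distribution, lie in a common one of these subspaces with probability at least $1/t^2$. Their sum then lies in it too. A learner could therefore get past such a test by adding examples together.

Our test is a product of two factors. The first is random and rejects vectors of rank at least $K$. The second is deterministic and handles the remaining vectors exactly.

The first factor examines an $a\times a$ matrix of values $L(p_iq_j)$ and accepts if this matrix has rank at most one. The polynomials $p_i$ and $q_j$ are drawn from a multiset $Q\subseteq\mathcal P_{3K}$ of *bias* $2^{-K}$. This means that $|\mathbb E_{p\in Q}(-1)^{\varphi(p)}|\le 2^{-K}$ for every nonzero linear functional $\varphi$. Such a multiset can be constructed in time polynomial in $\dim\mathcal P_{3K}$ and $2^K$ [1]. (Until Section 6, one could take $Q=\mathcal P_{3K}$.) By Fourier inversion, any $j\le K$ linearly independent functionals take prescribed values on a random element of $Q$ with probability at most

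$$2^{-j}+2^{-K}\le 2^{1-j}. \tag{2}$$

The second factor sorts small sets of points by the way they branch. For distinct vectors $u$ and $v$, let $\delta(u,v)$ be the least index at which they differ. For $W\subseteq F^N$ with $1\le|W|\le K$, let

$$J(W)=\{\delta(u,v):u,v\in W,\ u\ne v\}.$$

Each of these values is attained by two lexicographically consecutive members of $W$, so $|J(W)|\le|W|-1$. Restriction to $J(W)$ is injective on $W$ and preserves $\delta$, where coordinates keep their original indices.

The *pattern* of $W$ is the pair $(J(W),\,W|_{J(W)})$. Given a pattern $\tau=(J,Y)$, we write $J_\tau$ for $J$, and $W_\tau$ for the set obtained by extending the members of $Y$ with zeros. The set $W_\tau$ has pattern $\tau$.

To the pattern $\tau=(J,Y)$ we attach the subspace $V_\tau$ defined by two groups of equations. The first group is

$$L(R_y)=1\ \text{ for } y\in Y,\qquad L(R_y)=0\ \text{ for } y\in F^J\setminus Y. \tag{3}$$

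The second is

$$L\big(p\cdot(R_y+R_{y'})\big)=0 \tag{4}$$

for all distinct $y,y'\in Y$ and all monomials $p$ of degree at most $K$ in the variables of index less than $\delta(y,y')$. Informally, (4) says that two points agree up to the place where they branch, without saying what their common prefix is. This is how few subspaces can account for all the small sets.

The coefficients are defined by induction on $|J_\tau|$, in the manner of the manifest hypothesis of [24]. There is one pattern with $J_\tau=\emptyset$, that of a single point, and its coefficient is 1. For every other pattern,

$$c_\tau=-\sum_{\substack{\sigma:\ J_\sigma\subsetneq J_\tau\\ L_{W_\tau}\in V_\sigma}}c_\sigma. \tag{5}$$

For example, the one-point pattern has the subspace $\{L:L(1)=1\}$, which contains every sum of an odd number of encodings. Each three-point pattern has coefficient $-1$, and cancels the sums of three encodings that have that pattern.

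The whole test is shown in Figure 1.

```
BuildTest(N, K, a)
Output: a signed sum Φ on the space of moment vectors
 1  draw p_1, ..., p_a, q_1, ..., q_a independently from Q
 2  for each a × a matrix M over F of rank at most one
 3      U_M ← { L : L(p_i q_j) = M_ij for all i, j }
 4  Ψ ← sum of the indicators of the subspaces U_M
 5  Γ ← sum over all patterns τ of c_τ times the indicator of V_τ
 6  return Φ = Ψ · Γ
```

Figure 1: A test for encodings.

## 4 Properties of Moment Vectors

We first show that the only moment vectors of low rank are the short sums of encodings.

**Theorem 1** *If a moment vector $L$ has rank less than $K$, then $L=L_W$ for some $W\subseteq F^N$ with $|W|<K$.*

**Proof:** For a set $S$ of at most $3K$ indices, let

$$Y_S=\{y\in F^S:L(R_y)=1\}.$$

We have $R_y^2=R_y$, and $R_yR_{y'}=0$ for distinct $y,y'\in F^S$. The matrix $(L(R_yR_{y'}))$ is therefore diagonal with $|Y_S|$ ones, which shows that $|Y_S|<K$. If $S\subseteq S'$ and $|S'|\le 3K$, then $R_y$ is the sum of $R_z$ over the extensions $z\in F^{S'}$ of $y$. So $y\in Y_S$ if and only if $y$ has an odd number of extensions in $Y_{S'}$.

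Let $k$ be the largest value of $|Y_S|$ over all $|S|\le3K$, attained at $S_0$. Choose $S\subseteq S_0$ with $|S|\le K$ on which the members of $Y_{S_0}$ have distinct restrictions. Then $|Y_S|=k$.

Now let $S'\supseteq S$ have size at most $3K$. Each member of $Y_S$ has an extension in $Y_{S'}$, and $|Y_{S'}|\le k$. Hence restriction is a bijection from $Y_{S'}$ to $Y_S$. By the same argument, it is a bijection from $Y_{S'}$ to $Y_{S\cup\{i\}}$ for every $i\in S'$.

For $y\in Y_S$, define $w^y\in F^N$ by taking its $i$th coordinate from the unique extension of $y$ in $Y_{S\cup\{i\}}$. Let $W=\{w^y:y\in Y_S\}$. By the previous paragraph, the unique extension of $y$ in $Y_{S'}$ is $w^y|_{S'}$. Thus $L$ and $L_W$ agree on every $R_z$ with $z\in F^{S'}$, and hence on every polynomial in the variables indexed by $S'$. Since $|S|\le K$, the vector $L'=L+L_W$ vanishes on all monomials of degree at most $2K$. Its rank is less than $2K$.

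Suppose that $L'\ne0$. Write $X^U=\prod_{i\in U}X_i$, and choose a smallest $U$ with $L'(X^U)=1$. Its size $u$ satisfies $2K<u\le6K$. For subsets $A,A'\subseteq U$ of size $\lfloor u/2\rfloor$, both $X^A$ and $X^{U\setminus A'}$ lie in $\mathcal P_{3K}$. Their product is $X^U$ if $A=A'$, and is a monomial of smaller degree otherwise. So the values $L'(X^AX^{U\setminus A'})$ form an identity matrix of order

$$\binom{u}{\lfloor u/2\rfloor}\ge u>2K.$$

This contradicts the bound on the rank of $L'$. Hence $L=L_W$. ■

We turn to the factor $\Gamma$. The next lemma shows that, on short sums, membership in the subspaces $V_\sigma$ depends only on the pattern, and does so in a triangular way.

**Lemma 2** *Let $W\subseteq F^N$ have pattern $\tau$, where $1\le|W|\le K$, and let $\sigma=(J,Y)$ be any pattern. Then:*

1. *$L_W\in V_\tau$.*
2. *If $L_W\in V_\sigma$, then $J\subseteq J_\tau$, and $Y$ is determined by $J$ and $W$. If in addition $J=J_\tau$, then $\sigma=\tau$.*
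3. *$L_W\in V_\sigma$ if and only if $L_{W_\tau}\in V_\sigma$.*

**Proof:** We begin by translating the equations of $V_\sigma$ into conditions on $W$. Equations (3) say:

(a) $Y$ is the set of $y\in F^J$ that have an odd number of extensions in $W$.

For distinct $y,y'\in Y$, let $j=\delta(y,y')$ and $Z=\{w\in W:w|_J\in\{y,y'\}\}$. Divide $Z$ into classes according to the first $j-1$ coordinates. Equations (4) say that $\sum_{w\in Z}p(w)=0$ for every $p$ of degree at most $K$ in these coordinates. Such a $p$ is constant on each class. Moreover, for each class there is a product of at most $K-1$ literals that is 1 on that class and 0 on the others. So equations (4) are equivalent to:

(b) for all distinct $y,y'\in Y$, every class of $Z$ has even size.

*Part 1:* Let $\sigma=\tau$. Restriction to $J$ is a bijection from $W$ to $Y$, which gives (a). Each $Z$ consists of two points that first differ at index $j$, which gives (b).

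*Part 2:* Every $j\in J$ is $\delta(y,y')$ for some $y,y'\in Y$. By (a), some class of the corresponding $Z$ contains an odd number of extensions of $y$. By (b), that class also contains an extension of $y'$. We thus have two points of $W$ that agree below $j$ and differ at $j$, so $j\in J_\tau$. The remaining assertions follow from (a).

*Part 3:* If $J\not\subseteq J_\tau$, then by part 2 neither vector lies in $V_\sigma$. Otherwise, match each point of $W$ with the point of $W_\tau$ that agrees with it on $J_\tau$. This bijection preserves restrictions to $J$, and it preserves $\delta$. Two distinct points of $Z$ lie in the same class exactly when their $\delta$ is at least $j$. So the bijection preserves both (a) and (b). ■

**Theorem 3** *Let $W\subseteq F^N$ with $|W|\le K$. Then $\Gamma(L_W)=1$ if $|W|=1$, and $\Gamma(L_W)=0$ otherwise. The weight of $\Gamma$ is at most $4^{K^2}(N+1)^K$.*

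**Proof:** If $W$ is empty, then $L_W=0$ violates (3) for every pattern. Otherwise let $\tau$ be the pattern of $W$. By Lemma 2,

$$\Gamma(L_W)=c_\tau+\sum_{\substack{\sigma:\ J_\sigma\subsetneq J_\tau\\ L_{W_\tau}\in V_\sigma}}c_\sigma .$$

This is 1 if $|W|=1$, and it is 0 otherwise by (5).

We claim that $|c_\tau|\le2^{j^2}$, where $j=|J_\tau|$. This holds for $j=0$. For $j\ge1$, part 2 of Lemma 2 shows that the sum in (5) has at most one term for each proper subset of $J_\tau$. By induction, $|c_\tau|\le 2^j2^{(j-1)^2}\le2^{j^2}$.

A pattern has at most $(N+1)^K$ choices for $J$, and then at most $2^{K^2}$ choices for $Y$. The bound on the weight follows. ■

It remains to deal with vectors of high rank.

**Lemma 4** *If $L$ has rank at least $K$, then $\Pr[\Psi(L)\ne0]\le 2^{K^2+1-a(K-4)}$.*

**Proof:** Choose $r_1,\dots,r_K\in\mathcal P_{3K}$ so that the functionals $p\mapsto L(pr_l)$ are linearly independent. Let

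$$v_i=(L(p_ir_1),\dots,L(p_ir_K))\in F^K,$$

and let $\rho$ be the dimension of the span of $v_1,\dots,v_a$. By (2), each $v_i$ lies in a given $j$-dimensional linear subspace of $F^K$ with probability at most $2^{1-K+j}$. There are at most $2^{jK}$ such subspaces, so

$$\Pr[\rho=j]\le 2^{jK}\,2^{a(1-K+j)}.$$

Fix a matrix $M$, and condition on $p_1,\dots,p_a$. At least $\rho$ of the functionals $q\mapsto L(p_iq)$ are linearly independent. By (2), each column of the matrix $(L(p_iq_l))$ matches the corresponding column of $M$ with probability at most $2^{1-\rho}$. The columns are independent, so

$$\Pr[L\in U_M]\le\sum_{j=0}^K2^{jK}\,2^{a(1-K+j)}\,2^{a(1-j)}\le2^{K^2+1-a(K-2)}.$$

At most $4^a$ matrices have rank at most one, and a union bound completes the proof. ■

**Theorem 5** *The output $\Phi$ of* BuildTest$(N,K,a)$ *has weight at most $4^{a+K^2}(N+1)^K$. It always equals 1 on every encoding. For every other moment vector $L$,*

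$$\Pr[\Phi(L)\ne0]\le2^{K^2+1-a(K-4)}.$$

**Proof:** The weight of $\Psi$ is at most $4^a$, and Theorem 3 bounds the weight of $\Gamma$.

For $L=L_w$, the matrix $(p_i(w)q_j(w))$ has rank at most one. So $L$ lies in exactly one $U_M$, and $\Psi(L)=1$. Also $\Gamma(L)=1$ by Theorem 3.

Suppose that $L$ is not an encoding. If its rank is less than $K$, then $\Gamma(L)=0$ by Theorems 1 and 3. Otherwise Lemma 4 applies. ■

The point of these bounds is their dependence on $a$. For fixed $N$ and $K$, the weight grows as $2^{2a}$ while the error falls as $2^{-(K-4)a}$, and $K$ may be any constant.

## 5 Analysis of the Reduction

We start with a target that is hard to learn from examples alone. We then sign its examples, check the signatures with Theorem 5, and put the resulting circuit into read-once form.

The first lemma says that a learner does not notice rare random changes to its target.

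**Lemma 6** *Fix a function $f^*$ and a distribution $D$. Let $f$ be a random function such that $\Pr[f(x)\ne f^*(x)]\le\epsilon$ for every $x$. For a learner that runs in time $T$, the error on $(f^*,D)$ exceeds the expected error on $(f,D)$ by at most $(T+1)\epsilon$.*

**Proof:** Fix the learner's coins, its examples and the test point, and run it on $f^*$. Counting the test point, this involves the values of $f^*$ on at most $T+1$ points, and these points do not depend on $f$. With probability at least $1-(T+1)\epsilon$, the function $f$ agrees with $f^*$ on all of them. The run on $f$ is then identical and has the same outcome. ■

**Lemma 7** *Assume LPN. Fix constants $c\ge1$ and $\kappa>0$, and let $\lambda=\lfloor n^\kappa\rfloor$. For all large $n$, there are pairs $(g_{\mathbf s},D_{\mathbf s})$, indexed by $\mathbf s\in F^\lambda$, such that:*

1. *Each $g_{\mathbf s}$ is a $\{0,1\}$-valued signed sum of weight at most $n^{1/8}$, on a common set of at most $\lambda^2$ variables.*
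2. *Every learner that runs in time polynomial in $n$, uses at most $n^c$ examples and makes no queries has error at least $1/2-o(1)$ on $(g_{\mathbf s},D_{\mathbf s})$, on average over $\mathbf s$.*

**Proof:** Let $r=\lceil2(c+1)\log n\rceil$. Choose a constant $0<\theta<1/2$ whose binary entropy satisfies $H_2(\theta)\le1/(24(c+1))$, and let $\eta=4^{-1/\theta}$.

An input is a list of $r$ pairs $(u_j,v_j)\in F^\lambda\times F$. It has $r(\lambda+1)\le\lambda^2$ bits for large $n$. Let $g_{\mathbf s}$ be 1 when the vector $(v_j+\mathbf s\cdot u_j)_{j\le r}$ has at most $\theta r$ ones, and 0 otherwise. Each value of this vector defines a subspace, and these subspaces are disjoint. So $g_{\mathbf s}$ has weight at most $2^{H_2(\theta)r}\le n^{1/8}$.

To draw from $D_{\mathbf s}$, toss a fair coin. If it shows 1, take $r$ LPN samples with secret $\mathbf s$ and noise rate $\eta$. If it shows 0, take $r$ uniform pairs. In the first case, $g_{\mathbf s}$ differs from the coin with probability at most $2^r\eta^{\theta r}=2^{-r}$. In the second, it does so with probability at most $2^{(H_2(\theta)-1)r}\le2^{-r/2}$. Both bounds are at most $n^{-c-1}$.

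A learner yields a distinguisher as follows. Generate $\lfloor n^c\rfloor+1$ inputs as above, using the challenge samples in place of the LPN samples, and label each input with its coin. Train the learner on all but the last input, and accept if the hypothesis predicts the last coin.

If the challenge is uniform, the last coin is independent of the prediction, and we accept with probability $1/2$. If the challenge consists of LPN samples, all the coins agree with $g_{\mathbf s}$ with probability $1-o(1)$. We then accept with probability at least $1-\gamma-o(1)$, where $\gamma$ is the learner's average error. The distinguisher has size polynomial in $\lambda$, so $\gamma\ge1/2-o(1)$. ■

We next attach signatures, following Angluin and Kharitonov [3]. Let $g:F^\nu\to\{0,1\}$ with $\nu\le\lambda^2$, and let $D$ be a distribution on $F^\nu$. Generate a pair of keys, and consider the verification circuit for the public key. It has $N=\lambda^b$ wires, and we let the first $\nu$ of them carry the message.

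Call $w\in F^N$ *accepting* if it is consistent with every gate and gives the output wire the value 1. This is a system of equations $E_i(w)=0$ of degree at most two. For a message $x$, let $w(x)$ be the accepting vector obtained from $x$ and its signature. Let $D^\#$ be the distribution of $L_{w(x)}$ when $x$ is drawn from $D$, and define

$$g^\#(L)=\begin{cases}g(w_1,\dots,w_\nu)&\text{if }L=L_w\text{ for an accepting }w,\\0&\text{otherwise.}\end{cases}$$

**Lemma 8** *Let $K$ be constant. From any learner $\mathcal A$ that runs in time polynomial in $\lambda$, one obtains a polynomial-time learner $\mathcal B$ that has the same bound on its number of examples and makes no queries. The error of $\mathcal B$ on $(g,D)$ is at most the error of $\mathcal A$ on $(g^\#,D^\#)$, averaged over the keys, plus a negligible function of $\lambda$ that does not depend on $g$ or $D$.*

**Proof:** The learner $\mathcal B$ draws all its examples at the start and generates the keys. It runs $\mathcal A$, replacing each example $x$ by $L_{w(x)}$.

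On a query $L$, it reads off $w=(L(X_1),\dots,L(X_N))$. If $L=L_w$, the vector $w$ is accepting, and its message is among the examples, then $\mathcal B$ answers with that example's label. Otherwise it answers 0. When $\mathcal A$ outputs $h$, the learner $\mathcal B$ outputs a circuit for $x\mapsto h(L_{w(x)})$.

The simulation is exact unless $\mathcal A$ queries the encoding of an accepting vector whose message was never signed. Such a query contains a forgery. For any fixed labeled sample, the simulation of $\mathcal A$ is a polynomial-size chosen-message attack. So the probability of a forgery is negligible, even for the worst sample. ■

Theorem 5 lets us approximate $g^\#$ by a signed sum. Let $C=\{L:L(E_i)=0\text{ for all }i\}$. This is a subspace, and it contains $L_w$ exactly when $w$ is accepting. Define

$$f_0(L)=\Phi(L)\cdot\mathbf 1_C(L)\cdot g\big(L(X_1),\dots,L(X_\nu)\big). \tag{6}$$

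If $g$ is a signed sum, then so is $f_0$, with weight at most the product of the weights of $\Phi$ and $g$. On encodings, $f_0$ always equals $g^\#$. On every $L$,

$$\Pr[f_0(L)\ne g^\#(L)]\le2^{K^2+1-a(K-4)}. \tag{7}$$

The last step reduces the fan-in and makes the forms independent. Let $\mathcal C(n,t,d)$ be the class of functions $\mathit{SP}_{t,d}\circ\pi$, where $\pi$ is an invertible affine map of $F^n$.

**Lemma 9** *Let $f_0$ be a sum modulo two of at most $t$ subspace indicators on $F^m$, and let $n\ge m+td$. There is a random $f\in\mathcal C(n,t,d)$ such that, for every $(y,z)\in F^m\times F^{n-m}$,*

$$\Pr\big[f(y,z)\ne f_0(y)\,\mathbf 1_{\{0\}}(z)\big]\le4t\,2^{-d}.$$

**Proof:** Adding empty subspaces if necessary, write $f_0=\sum_{i=1}^t\mathbf 1_{V_i}$. Let $\Lambda_i$ be the linear span of the coordinates of $z$ together with affine forms in $y$ whose common zero set is $V_i$. Choose $\ell_{i1},\dots,\ell_{id}$ uniformly from $\Lambda_i$, all independently, and let

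$$f=\sum_{i=1}^t\prod_{j=1}^d(1+\ell_{ij}).$$

The $i$th product is 1 on $V_i\times\{0\}$. At any other fixed point it is 1 with probability $2^{-d}$. So $f$ errs at a fixed point with probability at most $t2^{-d}$.

The coefficients of $z$ in the forms $\ell_{ij}$ make up a uniformly random $td\times(n-m)$ matrix. Its rows are independent with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Conditioning on this event multiplies the error by at most 4. The forms $1+\ell_{ij}$ then have independent linear parts, so they are the first $td$ coordinates of an invertible affine map. ■

We can now prove the main result.

**Theorem 10** *Assume LPN. Fix $c\ge1$, and let $t=\lfloor\sqrt n\rfloor$ and $d=\lceil(c+1)\log n\rceil$. Every learner that uses random examples and membership queries and runs in time $n^c$ has error at least $1/2-o(1)$ on some target in $\mathcal C(n,t,d)$ and some distribution.*

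**Proof:** Set

$$K=\lceil8c\rceil+12,\qquad a=\left\lfloor\frac{\log n}{8}\right\rfloor,\qquad\lambda=\left\lfloor n^{1/(13bK)}\right\rfloor,\qquad N=\lambda^b.$$

For large $n$, we have $m\le(N+1)^{6K}\le\sqrt n$, and so $m+td\le n$.

Take a pair $(g_{\mathbf s},D_{\mathbf s})$ from Lemma 7, and fix a pair of keys. The signed sum $f_0$ of (6) has weight at most

$$4^{a+K^2}(N+1)^K\,n^{1/8}=O\big(n^{1/4+1/12+1/8}\big)=O\big(n^{11/24}\big),$$

which is at most $t$ for large $n$. Since $K-4\ge8(c+1)$, the error in (7) is $O(n^{-c-1})$.

Reduce $f_0$ modulo two and apply Lemma 9. This adds an error of at most $4t2^{-d}\le4n^{-c-1/2}$. We obtain a random $f\in\mathcal C(n,t,d)$ that, at each point, differs from

$$f^*(L,z)=g_{\mathbf s}^\#(L)\,\mathbf 1_{\{0\}}(z)$$

with probability $O(n^{-c-1/2})$. Let $D^*$ be the distribution of $(L,0)$ with $L$ drawn from $D_{\mathbf s}^\#$. Neither $f^*$ nor $D^*$ depends on the random choices made in building $f$.

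Suppose that $\mathcal A$ runs in time $n^c$ and has error at most $\gamma_n$ for every target in $\mathcal C(n,t,d)$ and every distribution. By Lemma 6, its error on $(f^*,D^*)$ is at most $\gamma_n+O(n^{-1/2})$. This holds for every $\mathbf s$ and every pair of keys.

By appending zeros to examples and answering 0 to queries with $z\ne0$, we turn $\mathcal A$ into a learner for $(g_{\mathbf s}^\#,D_{\mathbf s}^\#)$ with the same error. Its running time is polynomial in $\lambda$. Lemma 8 then gives a polynomial-time learner that makes no queries, uses at most $n^c$ examples, and has error at most $\gamma_n+o(1)$ on every $(g_{\mathbf s},D_{\mathbf s})$. By Lemma 7, $\gamma_n\ge1/2-o(1)$. ■

Together with the known algorithms, this determines which fan-ins allow efficient learning.

**Theorem 11** *Assume LPN. Depth-three circuits over GF(2) with $n$ variables, at most $n$ product gates and fan-in at most $d(n)$ can be learned in time polynomial in $n$ if and only if $d(n)=O(\log n)$. This holds both for exact learning with membership and equivalence queries and for PAC learning with membership queries.*

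**Proof:** A product of $d$ affine forms can be evaluated by reading the variables in order and keeping $d$ partial sums. So the circuit is computed by a multiplicity automaton over $F$ with at most $n(n+1)2^d$ states. Such automata can be learned exactly in time polynomial in the number of states and the input length [6]. This gives the upper bound.

Conversely, an efficient algorithm in either model gives a learner with error at most $1/5$ and running time at most $n^c$, for some $c\ge1$. If $d(n)/\log n$ is unbounded, then for infinitely many $n$ the class contains $\mathcal C(n,\lfloor\sqrt n\rfloor,\lceil(c+1)\log n\rceil)$. This contradicts Theorem 10. ■

## 6 Applications and Extensions

**Sparse polynomials on a subspace.** In Theorem 10 the affine forms are hidden. A version of the result holds even when they all come from a public list.

Consider learning a sparse polynomial over $F$ *on a subspace*. The learner is given equations for a subspace $H\subseteq F^n$, the distribution is supported on $H$, and queries must lie in $H$. We call a learner *efficient* if, given $t$ and $\gamma$, it learns polynomials with at most $t$ terms with error $\gamma$ in time polynomial in $n$, $t$ and $1/\gamma$. For $H=F^n$, an efficient learner exists [24].

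**Theorem 12** *Assume that one-way functions exist. If sparse GF(2)-polynomials can be learned efficiently on subspaces with membership queries, then they can be learned efficiently from random examples alone.*

**Proof:** Let $\mathcal A$ be the assumed learner, with running time $(nt/\gamma)^c$ for an integer $c\ge1$. Suppose that we wish to learn a polynomial $g$ with $s$ terms on $\nu$ variables, with error $\gamma$. Set $K=2c+6$, and let $\lambda$ be the larger of $\lceil\nu s/\gamma\rceil$ and a sufficiently large constant. Generate keys, and consider the function $f_0$ of (6), reduced modulo two.

Make a list $\Lambda$ of the following affine forms in $L$:

- the coordinates of $L$;
- the forms that define $C$ and the subspaces $V_\tau$;
- the forms $L(pq)$ for all $p,q\in Q$;
- the form $1+\ell$ for each form $\ell$ above.

This list can be computed from the public key in time polynomial in $\lambda$. It depends neither on $a$ nor on the random choices of BuildTest. The map $L\mapsto(\ell(L))_{\ell\in\Lambda}$ is an affine bijection onto a known subspace $H$.

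In the new coordinates, the indicators of $C$, $V_\tau$ and $U_M$ are monomials. So $f_0$ is the restriction to $H$ of a polynomial with at most $4^a\,\mathrm{poly}(\lambda)$ terms. With target error $\gamma/2$, the learner $\mathcal A$ runs on it in time $T=4^{ac}\,\mathrm{poly}(\lambda)$. The polynomials in these bounds do not depend on $a$.

The error in (7) is $\epsilon=O(4^{-a(c+1)})$. We can therefore choose $a=O(\log\lambda)$ so that $(T+1)\epsilon\le\gamma/4$, and then $T$ is polynomial in $\lambda$. By Lemma 6, running $\mathcal A$ in the new coordinates gives error at most $3\gamma/4$ on $(g^\#,D^\#)$. Lemma 8 removes the queries at a negligible cost, which is at most $1/(4\lambda)\le\gamma/4$. ■

Daniely and Vardi [12] show that sparse GF(2)-polynomials cannot be learned efficiently from random examples if there are local pseudorandom generators of every polynomial stretch. Under both assumptions, the theorem of Schapire and Sellie therefore fails on subspaces.

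**Forms with three variables.** If each form in (1) involves one variable, the circuit is an XOR of terms and can be learned in polynomial time [6]. With three variables the situation changes.

**Theorem 13** *Assume that one-way functions exist. Suppose that circuits (1) in which each form involves at most three variables can be learned with unrestricted membership queries in time polynomial in $n$, $t$, $d$ and $1/\gamma$. Then sparse GF(2)-polynomials can be learned efficiently from random examples alone.*

**Proof:** Given a subspace $H$, introduce a new variable for each partial sum in each of its equations. This maps $H$ bijectively onto a subspace $H'$ defined by polynomially many equations with at most three variables each. The indicator of $H'$ is a product of forms of the allowed kind.

Multiplying every term of a sparse polynomial by this indicator gives a circuit of the allowed kind. Queries to it outside $H'$ have answer 0, and queries inside $H'$ are queries to the polynomial on $H$. So sparse polynomials can be learned efficiently on subspaces, and Theorem 12 applies. ■

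**Functions of small spectral norm.** The *spectral norm* of a real function on $F^n$ is the sum of the absolute values of its Fourier coefficients. Under the uniform distribution, a function of polynomial spectral norm can be approximated in mean square in polynomial time with membership queries [21]. The indicator of a subspace has spectral norm at most one, so the spectral norm of a signed sum is at most its weight.

**Theorem 14** *Assume LPN. Every polynomial-time learner with membership queries has error at least $1/2-o(1)$ on some signed sum of weight at most $\sqrt n$ on $F^n$, under some distribution on whose support the target takes only the values 0 and 1. Consequently, no polynomial-time algorithm with membership queries learns all real functions of spectral norm at most $\sqrt n$, under all distributions, with expected squared error $1/10$.*

**Proof:** Repeat the proof of Theorem 10 with the integer-valued target $f_0(L)\mathbf 1_{\{0\}}(z)$, omitting the reduction modulo two and Lemma 9. This is valid because (7) holds over the integers. On the support of $D^*$, the target equals $g_{\mathbf s}^\#$ and so is boolean. Finally, rounding a hypothesis of expected squared error $1/10$ to the nearer of 0 and 1 would give error at most $2/5$. ■

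## 7 Conclusions and Open Problems

Under LPN, logarithmic fan-in is the exact limit of polynomial-time query learning for depth-three circuits over GF(2). Beyond that limit, cancellation among subspaces can check a signature so accurately that queries reveal nothing new.

Our lower bounds are superpolynomial, but we have not shown that they are any larger. We do not know whether the class can be learned with queries in quasi-polynomial time under every distribution. Ruling this out by our method would require a much smaller $\Gamma$, for instance one of weight polynomial in $N$ and $K$.

The hard distributions are specially constructed. Whether the quasi-polynomial algorithm for the uniform distribution [10] can be made polynomial remains open. So does the case of forms with two variables, which lies between Theorem 13 and the algorithm of [6].

Finally, our proof does not apply to decision trees with parity nodes. The sum of three examples that reach the same leaf of such a tree reaches that leaf too, so no cancellation can occur. Can these trees be learned in polynomial time with membership and equivalence queries?
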